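# Exact Oracles for Lipschitz Extensions: Rounding Convex Functions without Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact evaluation of convex Lipschitz surrogates for losses with unbounded gradients. The Lipschitz extension is the natural surrogate, and it underlies the recent optimal rates for pure differentially private (DP) optimization with heavy tails. In general it can only be approximated, and approximate answers need not come from any convex function. We show that an arbitrarily small perturbation of it can be evaluated exactly.

More generally, from approximate values of any convex Lipschitz function, we simulate an exact first-order oracle for an $\alpha$-close polyhedral convex function with the same Lipschitz bound. Calls share a short random seed and nothing else. Every seed gives correct answers, and with high probability all calls take time polynomial in the dimension $d$ and $\log(1/\alpha)$. As a consequence, every private first-order algorithm for Lipschitz convex losses extends to arbitrary convex losses with its privacy guarantee unchanged.

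We also show that the perturbation is necessary. A rule that leaves $1$-Lipschitz losses untouched and always returns $K$-Lipschitz values, or a monotone field bounded by $K$, needs $\exp(\Omega(d/K^2))$ queries. For $K\ge2$, this exponent is optimal up to a constant factor.

## 1 Introduction

Many privacy proofs for convex learning require each loss to be both convex and Lipschitz. Examples include output perturbation, objective perturbation, and amplification by iteration [CMS11, FMTT18]. Heavy-tailed losses are not uniformly Lipschitz, so they must be modified first.

Gradient clipping restores the norm bound but can destroy convexity. Clip the gradient of $\max\{x_2,\,10x_1+2x_2\}$ to unit norm and move up the $x_2$-axis. The second coordinate of the clipped gradient falls from $1$ to $2/\sqrt{104}$, which no convex function allows.

Lowy [Low26] obtained optimal pure-DP rates, up to logarithms, by using the *Lipschitz extension* of a loss $f$ on a convex domain $\mathcal W$:
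$$f_C(w):=\inf_{y\in\mathcal W}\big[f(y)+C\|w-y\|\big].\tag{1}$$
This function is convex and $C$-Lipschitz, and it equals $f$ whenever $f$ is $C$-Lipschitz.

**The exactness gap.** A fixed set of fewer than $d$ local queries does not determine $f_C(w)$ [Low26, Theorem C.1]. Lowy therefore computes certified approximate minimizers and includes their error in the sensitivity bound. A different mechanism would need its own error analysis, because approximate values and subgradients of $f_C$ need not belong to any convex function.

Kerger, Molinaro, Jiang and Basu [KMJB24] repair approximate answers online, by making each answer consistent with the earlier ones. This does not give a black-box privacy reduction. The repaired loss of one person depends on earlier queries, and those depend on other people's data. We need a procedure that is *memoryless*: its answer may depend only on the loss, the query point, and a seed drawn in advance.

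> **Question 1.** Is there a convex $C$-Lipschitz function, arbitrarily close to $f_C$, that a memoryless algorithm can evaluate exactly and efficiently?

**Contribution 1: Memoryless rounding of convex functions.** We answer this for every convex Lipschitz function $g$ whose values can be approximated (Theorem 3.1). Each seed defines a polyhedral convex function within $\alpha$ of $g$, with the same Lipschitz bound. Our algorithm returns its exact values and subgradients. Only the runtime guarantee is probabilistic, and it holds at all query points simultaneously. The error does not grow with the number of calls.

**Contribution 2: A black-box privacy reduction.** Applying the theorem to (1) gives an exact convex $C$-Lipschitz surrogate for any convex loss. A smooth surrogate is also available. Any privacy guarantee proved for such losses then holds for all convex losses, with no change to its parameters (Corollary 3.5).

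The Lipschitz extension leaves $C$-Lipschitz losses unchanged, whereas our surrogate perturbs them slightly. This suggests a second question.

> **Question 2.** Can an efficiently computable surrogate leave Lipschitz losses exactly unchanged?

**Contribution 3: Zero error has exponential cost.** It cannot, even if the Lipschitz bound may grow by a large constant factor. For a factor $K\ge2$, the query complexity is $\exp(\Theta(d/K^2))$, up to a factor $O(d)$ (Theorem 4.2). Polynomially many queries therefore suffice only when $K\gtrsim\sqrt{d/\log d}$.

**Table 1.** Ways to enforce a Lipschitz bound on a convex loss.

| Method | Answers exactly convex | Memoryless | Change to Lipschitz losses | Queries per call |
|---|---|---|---|---|
| Gradient clipping | no | yes | none | $1$ |
| Approximating (1) | no | yes | small | polynomial |
| Approximation and online repair [KMJB24] | yes | no | bound grows with the number of calls | polynomial |
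| **Theorem 3.4** | yes | yes | any $\alpha>0$ | $\mathrm{poly}(d,\log\frac1\alpha)$ w.h.p. |
| **Theorem 4.2** (factor $K$) | yes | yes | none | $\exp(\Theta(d/K^2))$ |

### 1.1 Challenges and Techniques

**Challenge 1: Separate calls must agree.** We fix a grid of slopes and give each slope an intercept computed without reference to the query point. The maximum of these affine functions is convex, whatever errors the intercepts contain.

**Challenge 2: Evaluating the maximum is an integer program.** We let the grid spacing shrink geometrically from one coordinate to the next, and choose the coordinates in order. We also make the conjugate of $g$ both smooth and strongly convex. Rounding all later coordinates then costs much less than choosing the current coordinate badly, so convex relaxations can guide the search.

**Challenge 3: Near-ties can multiply.** If two choices nearly tie at every step, the search visits $2^d$ branches. We cannot treat such points as rare, since optimization algorithms tend to approach kinks. We add a random weight to each node of the search tree. The probability of $M$ simultaneous near-ties then decays exponentially in $M$, which permits a union bound over a fine net of the domain.

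**Lower bound techniques.** We attach a steep affine piece to a Lipschitz function in a random direction. A call just outside the steep region does not find it and must report the original function. This constrains the answer at a nearby point inside the region. To meet that constraint, the second call must find the scale of the construction, which we hide among arbitrarily many nested cones.

### 1.2 Preliminaries

Norms are Euclidean, $\mathbb B(x,r)$ is a closed ball, and $\mathbb B:=\mathbb B(0,1)$. We write $x_{\le j}$ and $x_{>j}$ for the first $j$ and the remaining coordinates of $x$. The convex conjugate of $g$ is $g^*$.

A *weak oracle* for $g:\mathbb R^d\to\mathbb R$ is a fixed map that takes a rational point $y$ and a rational $\delta>0$, and returns a rational within $\delta$ of $g(y)$. As usual, answers have length polynomial in the query length. A *first-order oracle* for a convex loss returns $f(x)$ and a fixed subgradient $\nabla f(x)$. For first-order oracles, runtime counts oracle calls and exact arithmetic operations.

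An algorithm is *$\varepsilon$-DP* if replacing one data point changes the probability of every output event by a factor of at most $e^\varepsilon$.

We use three known results.

**Fact 1.1** ([GLS88, Theorem 4.3.13], applied to a ball). *Suppose a convex $\Psi:\mathbb R^d\to\mathbb R$ has a weak oracle and a global minimizer in $\mathbb B(0,R-1)$, with $R$ known. For $\delta\in(0,1)$, a deterministic algorithm finds a rational $y$ with $\Psi(y)\le\min\Psi+\delta$ in time $\mathrm{poly}(d,\log(R/\delta))$.*

**Fact 1.2** ([KTK80]). *A convex quadratic program with rational data and linear constraints can be solved exactly in polynomial time.*

**Fact 1.3** ([Bal97, Lemma 2.2]). *If $v$ is uniform on the unit sphere of an $m$-dimensional subspace, then $\Pr(\langle v,x\rangle>t\|x\|)\le e^{-mt^2/2}$ for every fixed $x$ and $t\in(0,1)$.*

## 2 Algorithmic Building Blocks

Throughout this section, $g:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz and has a weak oracle. Fix $\alpha,\rho\in(0,1)$, and let $\mu$ be the largest power of two that is at most $\alpha/256$. Set
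$$h_j:=\mu^{2j},\quad \sigma_j:=\mu^{4j+1},\quad \tau_j:=\mu^{4j+3},\quad \eta:=\mu^{4d+4},\quad M:=10d^2+\lceil\log_2(1/\rho)\rceil .$$
At level $j$ of the search, $h_j$ is the grid spacing, $\sigma_j$ bounds the random weights, and $\tau_j$ is the tolerance for a tie. Proofs are in Appendix B.

### 2.1 Slices of the Regularized Conjugate

Let $g_\mu:=g+\frac\mu2\|\cdot\|^2$, and define
$$H_w(p):=\langle p,w\rangle-g_\mu^*(p)-\tfrac\mu2\|p\|^2 .$$
Since $g_\mu$ is $\mu$-strongly convex, $g_\mu^*$ is $(1/\mu)$-smooth. Thus $H_w$ is $\mu$-strongly concave and $(2/\mu)$-smooth. For $q\in\mathbb R^j$ with $0\le j\le d$, let
$$V_w(q):=\max\{H_w(p):p_{\le j}=q\},$$
and let $p_w(q)$ be the maximizer. We write $\varnothing$ for the empty prefix.

**Lemma 2.1** (Slices). *Let $w\in\mathbb B$.*

1. *$|V_w(\varnothing)-g(w)|\le\mu/2$ and $\|p_w(\varnothing)\|\le1+\mu$.*
2. *For rational $q$ and $w$, a deterministic algorithm $\mathrm{Slice}(q,w)$ returns a number $\widehat V_w(q)$ within $\eta$ of $V_w(q)$, and a point within $h_d$ of $p_w(q)$. Its runtime is polynomial in $d$, $\log(1/\alpha)$ and the input length.*

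### 2.2 A Random Tree of Slopes

The nodes at level $j$ are the points of $\Gamma_j:=h_1\mathbb Z\times\dots\times h_j\mathbb Z$, and the root is $\varnothing$. The parent of a node is obtained by deleting its last coordinate.

Each node $q\in\Gamma_j$ with $j\ge1$ and $\|q\|\le2$ receives a weight $\xi(q)$ that is uniform on $\{0,\tau_j,\dots,(\mu^{-2}-1)\tau_j\}\subset[0,\sigma_j]$. All other nodes have weight zero. We require independence between levels and $(M+1)$-wise independence within each level.

A short seed provides this [WC81]. Encode the nodes of norm at most $2$ in a binary field with $O(d^2\log(1/\mu))$-bit elements. For each level, draw a random polynomial of degree at most $M$, and read the weight of a node from the first $2\log_2(1/\mu)$ bits of its value. We denote the seed by $\xi$ as well.

Let $\Xi(q):=\sum_{i=1}^j\xi(q_{\le i})$. Define the *score* of a node and the affine function of a leaf $p\in\Gamma_d$ by
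$$S_w(q):=V_w(q)+\Xi(q),\qquad \ell_p(w):=\langle p,w\rangle+\widehat V_0(p)+\Xi(p).$$
The intercept of $\ell_p$ comes from $\mathrm{Slice}(p,0)$, so every call computes the same intercept. Put
$$\Lambda(w):=\max_{p\in\Gamma_d}\ell_p(w),\qquad S_j^*(w):=\max_{q\in\Gamma_j}S_w(q).$$
Both maxima are attained, because $H_w$ is strongly concave and the perturbations are bounded.

**Lemma 2.2** (Scores predict subtrees). *For $w\in\mathbb B$, $0\le j\le d$ and $q\in\Gamma_j$,*
$$\Big|\max_{p\in\Gamma_d:\ p_{\le j}=q}\ell_p(w)-S_w(q)\Big|\le\tau_j .$$
*In particular, $|\Lambda(w)-S_j^*(w)|\le\tau_j$.*

### 2.3 Controlling Near-Ties

Define the set of near-ties at level $j$ by
$$\mathcal N_j(w,c):=\{q\in\Gamma_j:S_w(q)\ge S_j^*(w)-c\tau_j\}.$$
Call a child $(q,t)$ of $q\in\Gamma_{j-1}$ *central at $w$* if $|t-p_w(q)_j|<2h_j$. A node has at most four central children.

**Lemma 2.3** (Structure of near-ties). *Let $w,w'\in\mathbb B$ and $1\le j\le d$.*

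1. *Every node of $\mathcal N_j(w,6)$ is a central child of a node of $\mathcal N_{j-1}(w,3)$.*
2. *Every $q\in\mathcal N_j(w,6)$ has $\|p_w(q)\|\le1+3\mu$.*
3. *If $\|w-w'\|\le\eta$ and $0\le c\le5$, then $\mathcal N_j(w,c)\subseteq\mathcal N_j(w',c+1)$.*

Part 1 bounds the number of near-ties by $4^d$. The random weights reduce this to a polynomial.

**Proposition 2.4** (Uniform width bound). *With probability at least $1-\rho$ over the seed, $|\mathcal N_j(w,5)|\le M$ for all $j$ and all $w\in\mathbb B$.*

## 3 Exact Oracles in Polynomial Time

Let $c_0$ be the oracle's answer for $g(0)$ at accuracy $\mu$. We rescale to restore the Lipschitz bound:
$$\tilde\ell_p:=c_0+\frac{\ell_p-c_0}{1+3\mu},\qquad \tilde g_\xi:=\max\big\{\tilde\ell_p:\ p\in\Gamma_d,\ \|p\|\le1+3\mu\big\}.\tag{2}$$
We call the finitely many rational affine functions in (2) the *pieces* of $\tilde g_\xi$.

> **Algorithm 1:** $\mathrm{Round}(w;\xi)$
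>
> 1. Set $\mathcal L_0:=\{\varnothing\}$.
> 2. For $j=1,\dots,d$:
>    - For each $q\in\mathcal L_{j-1}$, let $\hat t$ be the $j$th coordinate of the point returned by $\mathrm{Slice}(q,w)$. Make $(q,t)$ a candidate for each $t\in h_j\mathbb Z$ with $|t-\hat t|\le3h_j$.
>    - For each candidate $q'$, compute $\widehat S(q'):=\widehat V_w(q')+\Xi(q')$.
>    - Let $\mathcal L_j$ consist of the candidates with $\widehat S(q')\ge\max\widehat S-4\tau_j$.
> 3. Return the list $\{\tilde\ell_p:p\in\mathcal L_d\}$.

**Theorem 3.1** (Main theorem). *Let $g:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, with a weak oracle, and let $\alpha,\rho\in(0,1)$. The seed has $\mathrm{poly}(d,\log\frac1\alpha,\log\frac1\rho)$ bits, and the following hold.*

1. *For every seed, $\tilde g_\xi$ is convex, its pieces have slopes of norm at most $1$, and $|\tilde g_\xi-g|\le\alpha$ on $\mathbb B$.*
2. *For every seed and every rational $w\in\mathbb B$, Algorithm 1 returns a list of pieces. The list includes every piece that attains the maximum (2) somewhere in $\mathbb B\cap\mathbb B(w,\eta)$.*
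3. *With probability at least $1-\rho$ over the seed, simultaneously for all such $w$, the runtime is polynomial in $d$, $\log\frac1\alpha$, $\log\frac1\rho$ and the length of $w$.*

Part 2 gives an exact first-order oracle. Return the largest value in the list, together with the lexicographically first slope that attains it. For an irrational point, obtain the list at a rational point of $\mathbb B$ within distance $\eta$.

**Proof overview.** The algorithm maintains $\mathcal N_j(w,3)\subseteq\mathcal L_j\subseteq\mathcal N_j(w,5)$. The first inclusion ensures that no optimal leaf is lost. The second, with Proposition 2.4, bounds the work. Appendix C contains the proofs for this section.

Because the list describes $\tilde g_\xi$ on a whole neighborhood, proximal points can also be computed exactly.

**Corollary 3.2** (Exact smoothing). *For rational $\beta\ge4$, let $e(w):=\min_x\big[\tilde g_\xi(x)+\frac\beta2\|x-w\|^2\big]$. This function is convex, $1$-Lipschitz and $\beta$-smooth, and $|e-g|\le\alpha+\frac1{2\beta}$ on $\frac12\mathbb B$. Its value and gradient at any rational $w\in\frac12\mathbb B$ can be computed exactly. On the event in Theorem 3.1(3), this takes polynomial time.*

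**Remark 3.3** (Convex sets). Let $g$ be the distance to a nonempty compact convex set $\mathcal K\subseteq\frac12\mathbb B$, and let $\alpha<1/4$. The set $\{\tilde g_\xi\le\alpha\}$ contains $\mathcal K$ and meets $\mathbb B$ only inside $\mathcal K+2\alpha\mathbb B$. By convexity it lies entirely inside $\mathcal K+2\alpha\mathbb B$. Approximate distances to $\mathcal K$ thus give an exact separation oracle for a nearby rational polytope.

### 3.1 Lipschitz Extensions and Private Optimization

Suppose $\mathcal W$ is closed and convex, has a polynomial-time projection, and satisfies $\mathbb B(0,r)\subseteq\mathcal W\subseteq\frac12\mathbb B$ for a known $r>0$. For a convex loss $f$ on $\mathcal W$, define
$$A_0(f):=\max\big\{\|\nabla f(x)\|:x\in\{0,\pm\tfrac r2e_1,\dots,\pm\tfrac r2e_d\}\big\}.$$
This is finite even when $f$ is not Lipschitz.

**Theorem 3.4** (Exact surrogate for the Lipschitz extension). *Let $f$ be convex on $\mathcal W$, with a first-order oracle, and let $C>0$. For every seed, a memoryless algorithm gives an exact first-order oracle for a convex function $\tilde f_\xi$ with*
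$$\sup_{\mathcal W}|\tilde f_\xi-f_C|\le\alpha C .$$
*All returned subgradients have norm at most $C$. With probability at least $1-\rho$, all calls take time polynomial in $d$, $\log\frac1{\alpha r\rho}$ and $\log(1+A_0(f)/C)$.*

One can remove the dependence on $A_0(f)$ by using the zero function whenever $A_0(f)>C$. This never affects a $C$-Lipschitz loss.

Now consider losses $f(\cdot,z)$, with population risk $F(w):=\mathbb E_z f(w,z)$. Let $\widetilde F$ be the population risk of the surrogates, and let $D:=\operatorname{diam}\mathcal W$.

**Corollary 3.5** (Black-box privacy). *Let $\mathcal A$ be a first-order algorithm that is $\varepsilon$-DP whenever the losses are convex and the returned subgradients have norm at most $C$. Then, for arbitrary convex losses and every seed, running $\mathcal A$ on $\tilde f_\xi(\cdot,z)$ is $\varepsilon$-DP.*

*If the Lipschitz constant $A(z)$ of $f(\cdot,z)$ satisfies $\mathbb E A(z)^k\le G_k^k$ for some $k\ge2$, then for all $w\in\mathcal W$,*
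$$F(w)-\min_{\mathcal W}F\le\widetilde F(w)-\min_{\mathcal W}\widetilde F+\frac{DG_k^k}{(k-1)C^{k-1}}+2\alpha C .$$

The seed may be public, and the same proof covers approximate and concentrated DP. For algorithms that also require smoothness, use Corollary 3.2. The term involving $G_k$ is the bias of the Lipschitz extension itself. Exact evaluation adds only $2\alpha C$, which can be made exponentially small.

## 4 Exponential Lower Bound for Zero Error

We normalize $C=1$ and allow the algorithm much more freedom. It may query anywhere in $\mathbb R^d$, fail with constant probability, and return only values or only vectors.

**Definition 4.1.** Consider a memoryless algorithm that makes at most $Q$ first-order queries to a convex $f:\mathbb R^d\to\mathbb R$ on each input in $\frac12\mathbb B$. Each of the conditions below must hold with probability at least $0.9$ over the seed, for every fixed oracle and every fixed pair $w,w'$.

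- A *value $K$-filter* returns a number $\tilde f(w)$ such that (i) $|\tilde f(w)-\tilde f(w')|\le K\|w-w'\|$, and (ii) $\tilde f(w)=f(w)$ if $f$ is $1$-Lipschitz.
- A *gradient $K$-filter* returns a vector $X(w)$ such that (i) $\|X(w)\|\le K$ and $\langle X(w)-X(w'),w-w'\rangle\ge0$, and (ii) $X(w)\in\partial f(w)$ if $f$ is $1$-Lipschitz.

**Theorem 4.2.** *Let $d\ge2$ and $K\ge1$. Every value or gradient $K$-filter satisfies*
$$Q+1\ge\frac12\exp\Big(\frac{d-1}{2048K^2}\Big),$$
*even if $f$ is promised to be $8K$-Lipschitz.*

*Conversely, let $K\ge2$ and $m:=\min\{d,\lfloor K^2/4\rfloor\}$. There is a deterministic filter of both kinds, with convex output, that uses at most $2+m\,5^{\lceil d/m\rceil}$ queries.*

An exact evaluator of $f_1$ on $\mathcal W=\frac12\mathbb B$ would be a value $1$-filter. For first-order oracles, Theorem 4.2 therefore strengthens [Low26, Theorem C.1] in three ways. It covers adaptive randomized queries, exponentially many of them, and every surrogate that fixes Lipschitz losses. The proof is in Appendix D.

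## 5 Conclusion

Every efficiently approximable convex Lipschitz function is close to one that can be evaluated exactly without memory. For the Lipschitz extension, an exponentially small change to the loss reduces the cost of exact evaluation from exponential to polynomial. The result concerns oracle access and does not improve the known excess-risk rates.

We leave three questions open.

1. Can rounding be done in deterministic polynomial time?
2. Is inverse-polynomial oracle accuracy enough, if convexity must hold for every seed? Our construction uses exponentially fine accuracy.
3. What is the best exponent of $d$? We have not tried to optimize it.

# Appendix

## A Additional Discussion of Related Work

**Repairing inexact oracles.** The closest result is [KMJB24, Theorem 3.1]. From a first-order oracle with error $\eta$, it produces $T$ answers consistent with a convex function within $2\eta T$ of the original. The authors remark that storing earlier answers seems unavoidable for maintaining convexity. Their method uses one oracle call per answer and tolerates much coarser oracles than ours. Ours is more expensive, but its output function is fixed before any query is made.

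**Local filters.** Memoryless repair with a shared seed is the local reconstruction model of [SS10]. Jha and Raskhodnikova [JR13] introduced local Lipschitz filters for privacy, with the dataset as the argument of the function. For arbitrary functions on the hypercube, such filters need exponentially many queries, even with additive error [AJMR15]. See [LLRV23] for bounded ranges. Theorems 3.4 and 4.2 show that convex inputs behave differently: zero error remains exponentially hard, while a tiny additive error permits polynomial cost. Reconstruction of convexity in two and three dimensions is studied in [CS11].

**Origins of the techniques.** Choosing lattice coordinates in sequence and pruning by a relaxation is classical [FP85]. Breaking ties by random weights is the idea of the isolation lemma [MVV87], and weights are used to remove near-degenerate simplices in [CDE+00]. Hidden directions and the volume argument in Appendix C.3 go back to [NY83]. Comparing two calls of a filter is standard in the work on local filters. The upper bound in Theorem 4.2 uses sphere coverings in the manner of [BGK+01]. To our knowledge, the weighted tree with its uniform width bound and the nested-cone instance are new.

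## B Deferred Proofs for Section 2

### B.1 Proof of Lemma 2.1

For $q\in\mathbb R^j$, define the $\mu$-strongly convex function
$$\Psi(y):=g_\mu(y)+\langle q,(w-y)_{\le j}\rangle-\tfrac\mu2\|q\|^2+\tfrac1{2\mu}\|(w-y)_{>j}\|^2,$$
and let $y^\star$ be its minimizer. If $p_{\le j}=q$, the Fenchel–Young inequality gives, for all $y$,
$$H_w(p)\le g_\mu(y)+\langle p,w-y\rangle-\tfrac\mu2\|p\|^2\le\Psi(y).$$
Optimality of $y^\star$ says that $(q,(w-y^\star)_{>j}/\mu)\in\partial g_\mu(y^\star)$. For this $p$ and $y=y^\star$, both inequalities are equalities. Hence
$$V_w(q)=\Psi(y^\star),\qquad p_w(q)=\big(q,(w-y^\star)_{>j}/\mu\big).\tag{3}$$

**Part 1.** Take $j=0$. Choosing $y=w$ gives $V_w(\varnothing)\le g(w)+\mu/2$. In the other direction,
$$\Psi(y)\ge g(w)-\|w-y\|+\tfrac1{2\mu}\|w-y\|^2\ge g(w)-\mu/2 .$$
Let $p=p_w(\varnothing)$ and $s\in\partial g_\mu(w)$, so that $\|s\|\le1+\mu$. Monotonicity of $\partial g_\mu$ gives $0\le\langle s-p,w-y^\star\rangle=\mu\langle s-p,p\rangle$. Therefore $\|p\|\le\|s\|$.

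**Part 2.** At the origin, $\Psi$ has a subgradient of norm at most $1+\|q\|+1/\mu$. So $\|y^\star\|\le(1+\|q\|+1/\mu)/\mu$. The weak oracle for $g$ gives one for $\Psi$, and Fact 1.1 finds $y$ with $\Psi(y)\le\Psi(y^\star)+\eta/2$. Return an estimate of $\Psi(y)$ with error at most $\eta/2$, and the point $(q,(w-y)_{>j}/\mu)$.

Strong convexity gives $\|y-y^\star\|\le\sqrt{\eta/\mu}$. By (3), the returned point has error at most $\sqrt{\eta/\mu^3}\le h_d$. ∎

### B.2 Proof of Lemma 2.2

For a leaf $p$, we have $H_w(p)=\langle p,w\rangle+V_0(p)$. Thus $|\ell_p(w)-H_w(p)-\Xi(p)|\le\eta$. Note also that $\eta\le\mu\tau_j$. Every leaf below $q$ therefore satisfies
$$\ell_p(w)\le S_w(q)+\eta+\sum_{i>j}\sigma_i\le S_w(q)+(\mu+2\mu^2)\tau_j\le S_w(q)+\tau_j .$$

For the other direction, round each coordinate $i>j$ of $p_w(q)$ to the nearest multiple of $h_i$. This gives a leaf $p$ below $q$. The partial derivatives of $H_w$ in those coordinates vanish at $p_w(q)$, so smoothness gives
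$$V_w(q)-H_w(p)\le\frac1\mu\sum_{i>j}\frac{h_i^2}4\le\frac{\tau_j}2 .$$
Weights are nonnegative, so $\ell_p(w)\ge S_w(q)-\tau_j/2-\eta\ge S_w(q)-\tau_j$. Maximizing over $q$ gives the last claim. ∎

### B.3 Proof of Lemma 2.3

**Part 1.** Let $(q,t)\in\mathcal N_j(w,6)$. By Lemma 2.2, some leaf below $(q,t)$ has value at least $S_j^*(w)-7\tau_j\ge\Lambda(w)-8\tau_j$. This leaf also lies below $q$. Applying the lemma at level $j-1$ gives
$$S_w(q)\ge\Lambda(w)-8\tau_j-\tau_{j-1}\ge S_{j-1}^*(w)-2\tau_{j-1}-8\tau_j .$$
Since $8\tau_j\le\tau_{j-1}$, we have $q\in\mathcal N_{j-1}(w,3)$.

The function $\nu(s):=V_w(q,s)$ is $\mu$-strongly concave, because $\nu(s)+\frac\mu2s^2$ is a partial maximum of a concave function. Its maximizer is $t^\star=p_w(q)_j$. Suppose $|t-t^\star|\ge2h_j$, and move $t$ by $2h_j$ toward $t^\star$ to obtain a grid point $t'$. As $t'$ lies between $t^\star$ and $t$,
$$\nu(t')\ge\nu(t)+\tfrac\mu2(2h_j)^2=\nu(t)+2\sigma_j .$$
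The weights of the two children differ by at most $\sigma_j$. So $S_w(q,t')-S_w(q,t)\ge\sigma_j>6\tau_j$, a contradiction.

**Part 2.** For $q\in\mathcal N_j(w,6)$, Lemma 2.2 at levels $j$ and $0$ gives
$$V_w(q)\ge\Lambda(w)-7\tau_j-\sum_{i\ge1}\sigma_i\ge V_w(\varnothing)-\mu^3-7\mu^7-2\mu^5\ge V_w(\varnothing)-2\mu^3 .$$
Strong concavity of $H_w$ yields $\|p_w(q)-p_w(\varnothing)\|\le2\mu$. Now use Lemma 2.1(1).

**Part 3.** We have $H_{w'}(p)=H_w(p)+\langle p,w'-w\rangle$. Taking $p=p_w(q)$ and using Part 2 gives $S_{w'}(q)\ge S_w(q)-2\eta$ for all $q\in\mathcal N_j(w,6)$. The same argument, applied to a maximizer at $w'$, gives $S_j^*(w)\ge S_j^*(w')-2\eta$. The claim follows because $4\eta\le\tau_j$. ∎

### B.4 Proof of Proposition 2.4

Fix $w'\in\mathbb B$ and a level $j\ge1$. Condition on the weights at all earlier levels. These determine $\mathcal N_{j-1}(w',6)$, and we suppose that it has at most $M$ nodes.

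By Lemma 2.3(1), $\mathcal N_j(w',6)$ lies in a fixed set of at most $4M$ central children. By Lemmas 2.1(1) and 2.3(2), each has norm at most $1+3\mu+2h_j\le2$, so each receives a random weight. Under the conditioning, its score is a constant plus that weight.

If $|\mathcal N_j(w',6)|>M$, then some $M+1$ of these children have scores within $6\tau_j$ of one another. Fix a subset of size $M+1$ and condition on the weight of its first member. Each other member has at most $13$ suitable weights among $\mu^{-2}$ possibilities. By $(M+1)$-wise independence and a union bound over subsets, the conditional probability that $|\mathcal N_j(w',6)|>M$ is at most
$$2^{4M}(13\mu^2)^M=(208\mu^2)^M\le\mu^M .$$

Considering the first level at which the size exceeds $M$, the failure probability at $w'$ is at most $d\mu^M$. Take an $\eta$-net of $\mathbb B$, contained in $\mathbb B$, of size at most $(3/\eta)^d\le\mu^{-d(4d+5)}$. The probability of failure somewhere on the net is at most
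$$d\,\mu^{M-d(4d+5)}\le\mu^{M-10d^2}\le\rho .$$
Finally, every $w\in\mathbb B$ has a net point $w'$ with $\mathcal N_j(w,5)\subseteq\mathcal N_j(w',6)$, by Lemma 2.3(3). ∎

## C Deferred Proofs for Section 3

### C.1 Proof of Theorem 3.1

**Step 1: The rounded function.** Convexity and the slope bound follow from (2). Let $u\in\mathbb B$, and let $p$ be a leaf attaining $\Lambda(u)$. Lemma 2.2 gives $S_u(p)\ge\Lambda(u)-\tau_d\ge S_d^*(u)-2\tau_d$, so
$$p\in\mathcal N_d(u,2).\tag{4}$$
By Lemma 2.3(2), $\|p\|\le1+3\mu$. Hence $\tilde g_\xi=c_0+(\Lambda-c_0)/(1+3\mu)$ on $\mathbb B$.

Lemmas 2.1 and 2.2 give $|\Lambda-g|\le\mu/2+\mu^3\le\mu$ on $\mathbb B$. Also $|g-c_0|\le1+\mu$ there. Therefore
$$|\tilde g_\xi-g|\le|\Lambda-g|+3\mu|g-c_0|\le5\mu\le\alpha .$$

**Step 2: The search.** We show by induction that
$$\mathcal N_j(w,3)\subseteq\mathcal L_j\subseteq\mathcal N_j(w,5).$$
This holds at the root. Since $\hat t$ has error at most $h_d\le h_j$, every central child of a node of $\mathcal L_{j-1}$ is a candidate. By Lemma 2.3(1) and the induction hypothesis, all of $\mathcal N_j(w,3)$ is among the candidates. In particular, $|\max\widehat S-S_j^*(w)|\le\eta$. Each estimated score has error at most $\eta$, and $2\eta\le\tau_j$. The threshold $4\tau_j$ therefore gives both inclusions.

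By Lemma 2.3(2), every returned function is a piece. If $\tilde\ell_p$ is maximal at some $u\in\mathbb B\cap\mathbb B(w,\eta)$, then $p$ attains $\Lambda(u)$. Now (4) and Lemma 2.3(3) give $p\in\mathcal N_d(w,3)\subseteq\mathcal L_d$.

**Step 3: Runtime.** Each list has at most $4^d$ nodes, so the algorithm always terminates. On the event of Proposition 2.4, each list has at most $M$ nodes. Each node produces at most seven candidates, so there are $O(dM)$ calls to Slice and to the weight function. Every candidate has norm at most $2$ and coordinates with $O(d\log(1/\mu))$ bits. Lemma 2.1(2) completes the proof. ∎

### C.2 Proof of Corollary 3.2

Let $x^\star$ attain $e(w)$. The standard properties of the Moreau envelope give convexity, $\beta$-smoothness,
$$\tilde g_\xi-\tfrac1{2\beta}\le e\le\tilde g_\xi,\qquad \nabla e(w)=\beta(w-x^\star)\in\partial\tilde g_\xi(x^\star).$$
Thus $e$ is $1$-Lipschitz, and $x^\star\in\frac34\mathbb B$.

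Define $\bar g(x):=\max\{\tilde g_\xi(x),\ \tilde g_\xi(0)+8\|x\|-7\}$. It equals its first argument on $\frac34\mathbb B$ and its second argument outside $\mathbb B$. So Theorem 3.1 gives a weak oracle for $\bar g$ on all of $\mathbb R^d$. Since $\bar g\ge\tilde g_\xi$, the point $x^\star$ also minimizes $\bar g+\frac\beta2\|\cdot-w\|^2$. Fact 1.1 and strong convexity give a rational $\hat x$ with $\|\hat x-x^\star\|\le\eta/2$.

Run Algorithm 1 at $\hat x$ to obtain a list $\mathcal L$. Its maximum equals $\tilde g_\xi$ on a neighborhood of $x^\star$. Hence $x^\star$ is a local minimizer, and so the unique global minimizer, of
$$\max_{\ell\in\mathcal L}\ell(x)+\tfrac\beta2\|x-w\|^2 .$$
With one epigraph variable this is a rational convex quadratic program. Fact 1.2 gives $x^\star$ and $e(w)$ exactly. ∎

### C.3 Proof of Theorem 3.4

Formula (1) defines a convex $C$-Lipschitz function on all of $\mathbb R^d$. We construct a weak oracle for $g:=(f_C-f(0))/C$. The theorem then follows from Theorem 3.1 with $\tilde f_\xi:=f(0)+C\tilde g_\xi$.

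Fix $y$, and let $\phi(x):=f(x)+C\|y-x\|$. The loss $f$ is the supremum of its tangent planes, so it is lower semicontinuous. Thus $\phi$ has a minimizer $x^\star\in\mathcal W$.

Write $A_0=A_0(f)$ and $Y:=\operatorname{conv}\{\pm\frac r2e_i\}$. The subgradient at $0$ gives $\phi\ge\phi(0)-A_0-C$ on $\mathcal W$. The subgradients at the vertices of $Y$, with convexity, give $\phi\le\phi(0)+A_0+C$ on $Y$.

For a target error $\delta$, let $\theta:=\min\{1,\delta/(2A_0+2C)\}$. Then $\phi\le\phi(x^\star)+\delta$ on
$$Y':=(1-\theta)x^\star+\theta Y\subseteq\mathcal W,$$
and $Y'$ contains a ball of radius $\theta r/(2\sqrt d)$.

Run the central-cut ellipsoid method from $\mathbb B$. At a center $x_t\notin\mathcal W$, cut with $x_t-\Pi_{\mathcal W}(x_t)$. At a center in $\mathcal W$, cut with a subgradient of $\phi$, stopping if it is zero. Each step multiplies the volume by at most $e^{-1/(2d+2)}$.

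After $O(d^2\log(2d/(\theta r)))$ steps, some $x\in Y'$ has been discarded. Only a subgradient cut can discard it, and the center of that cut satisfies $\phi(x_t)\le\phi(x)$. So the best value found at a feasible center is within $\delta$ of $f_C(y)$. Subtracting $f(0)$, dividing by $C$, and rounding gives a deterministic weak oracle for $g$ with the required runtime. ∎

### C.4 Proof of Corollary 3.5

For a fixed seed, $\tilde f_\xi(\cdot,z)$ and its oracle depend only on $z$. They form a loss family that satisfies the hypothesis of $\mathcal A$, which proves privacy.

Let $F_C:=\mathbb E_zf_C(\cdot,z)$. By [Low26, Lemma D.1], $0\le F-F_C\le DG_k^k/((k-1)C^{k-1})$ on $\mathcal W$. Combine this with $|\widetilde F-F_C|\le\alpha C$. ∎

## D Proof of Theorem 4.2

### D.1 The Lower Bound

**Step 1: The instance.** Set
$$N:=10\cdot2^Q,\qquad\gamma:=\frac1{1000Kd^2N},\qquad R_j:=\gamma^{2j},\qquad s_j:=1-\frac j{4N},\qquad\kappa:=e^{-(d-1)/(2048K^2)} .$$
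Draw the following independently of each other and of the seed:

- a uniform index $J\in\{1,\dots,N\}$;
- a uniformly random orthonormal pair $(u,v)$ in $\mathbb R^d$;
- for $0\le j\le N$, a point $\zeta_j=(x_j,y_j)\in\mathbb R^d\times\mathbb R$ uniform in $[-\frac{R_j}{4d},\frac{R_j}{4d}]^{d+1}$.

Define
$$\theta:=\gamma R_J,\qquad\Delta:=\theta\big(u+\tfrac v{8K},\,1\big),\qquad(w,c):=\zeta_0,\qquad(a,b):=(w,c)-\Delta,$$
and the convex functions
$$\begin{aligned}
\chi(x)&:=b+\max\big\{\tfrac14\|x-a\|,\ \tfrac12\langle u,x-a\rangle\big\},\\
\phi_j(x)&:=c+y_j-R_j+s_j\|x-w-x_j\|\qquad(1\le j\le N),\\
\lambda(x)&:=c+8K\langle v,x-w\rangle=b+8K\langle v,x-a\rangle .
\end{aligned}$$
Let $f^0:=\max\{\chi,\phi_1,\dots,\phi_J\}$ and $f:=\max\{f^0,\lambda\}$. Then $f^0$ is $1$-Lipschitz and $f$ is $8K$-Lipschitz. Each oracle returns the minimum-norm subgradient of its first maximal function in the order $\chi,\phi_1,\dots,\phi_J,\lambda$.

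Write $\omega:=\|x-w\|$. We have $\|x_j\|,|y_j|\le R_j/4$ and $\chi(w)=c-\theta/2$. Hence
$$c+s_j\omega-\tfrac32R_j\le\phi_j(x)\le c+s_j\omega-\tfrac12R_j,\qquad\chi(x)\le c-\tfrac\theta2+\tfrac\omega2 .\tag{5}$$

For $t\in\{\frac12,1\}$, let $a_t:=a+t\theta u$. Then $\|a_t-w\|\le\theta$, and both $w$ and $a_t$ lie in $\frac12\mathbb B$. By (5), $\phi_j(a_t)\le c+\theta-R_J/2<b$ for all $j\le J$. So $f^0$ is affine near $a_t$, with
$$f^0(a_t)=b+t\theta/2,\qquad\nabla f^0(a_t)=u/2 .\tag{6}$$

**Step 2: The call at $a_t$ does not find $\lambda$.** Fix $t$ and run the filter on $f^0$ at $a_t$. Let $E$ be the event that some query $x$ satisfies
$$\langle v,x-a\rangle>\|x-a\|/(32K).$$
Outside $E$, we have $\lambda\le\chi$ at every query, so the runs on $f^0$ and $f$ coincide.

The points $a,a_t$ and the oracle for $f^0$ are determined by $J$, $u$ and the tuple
$$(\zeta_0-\Delta,\ \zeta_1+\Delta,\dots,\zeta_J+\Delta).$$
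Shifting the uniform distribution on a cube of side $s$ by $\Delta$ moves it by at most $\|\Delta\|_1/s$ in total variation. Also $\|\Delta\|_1\le3d\theta$. Given $(J,u,v)$, the distance between the laws of this tuple and of $(\zeta_0,\dots,\zeta_J)$ is therefore at most
$$\sum_{j=0}^J\frac{6d^2\theta}{R_j}\le12d^2\gamma\le0.01 .$$
With the unshifted tuple, $a$ and all queries are independent of $v$ given $u$. Since $v$ is uniform on the unit sphere of $u^\perp$, Fact 1.3 and a union bound give $\Pr(E)\le Q\kappa+0.01$.

**Step 3: The answer at $w$ is constrained.** Apply condition (ii) of Definition 4.1 to $f^0$ at $a_t$, and condition (i) to $f$ at the pair $(w,a_t)$. With probability at least $0.79-Q\kappa$, both hold and $E$ does not occur.

For a value filter, take $t=1$. By (6), $\tilde f(a_1)=c-\theta/2$. Since $K\|w-a_1\|=\theta/8$,
$$c-\tilde f(w)\in\big[\tfrac38\gamma R_J,\ \tfrac58\gamma R_J\big].\tag{7}$$
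For a gradient filter, take $t=\frac12$. Monotonicity gives $\langle X(w)-\frac u2,\ \frac u2+\frac v{8K}\rangle\ge0$. Hence
$$\|X(w)\|\le K\quad\text{and}\quad\langle X(w),u\rangle\ge\tfrac14 .\tag{8}$$

**Step 4: The call at $w$ rarely meets the constraint.** Fix the seed, $v$, and $\zeta_0,\dots,\zeta_N$. This fixes $w$, $c$, $\lambda$ and every $\phi_j$. Only $J$ and $u$ remain random.

For a query $x$, let $i=i(x)$ be the least index in $\{1,\dots,N\}$ with $\omega\ge8NR_i$. Set $i=N+1$ if there is none.

- Suppose $J\ge i$. By (5), $\chi(x)$ and every $\phi_j(x)$ with $j>i$ are at most
$$c+s_i\omega-\frac\omega{4N}\le c+s_i\omega-2R_i<\phi_i(x).$$
The answer is determined by $\phi_1,\dots,\phi_i$ and $\lambda$, so it is the same for all such $(J,u)$.
- Suppose $J\le i-2$. Then $\omega<8NR_{J+1}=8N\gamma\theta\le\theta/(125K)$. By (5),
$$f^0(x)\le c-\tfrac\theta2+\omega<c-8K\omega\le\lambda(x).$$
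The answer is $(\lambda(x),8Kv)$, which is again the same for all such $(J,u)$.

So each query has at most two possible answers, apart from the single exceptional index $J=i(x)-1$. Following the non-exceptional answers gives a binary decision tree of depth at most $Q$. At most $2^Q$ indices are exceptional at some node of this tree. For every other $J$, the run ends in one of at most $2^Q$ leaves, and that leaf does not depend on $u$.

The intervals in (7) are disjoint for distinct $J$, so the output at each leaf satisfies (7) for at most one index. Thus (7) has probability at most $2\cdot2^Q/N=0.2$.

For (8), the output at a non-exceptional index is independent of $u$, which is uniform on the unit sphere of $v^\perp$. Condition (8) implies $\langle X(w),u\rangle>\|X(w)\|/(32K)$. By Fact 1.3, (8) has probability at most $2^Q/N+\kappa=0.1+\kappa$.

In both cases, comparison with Step 3 gives $0.79-Q\kappa\le0.2+\kappa$. Therefore $(Q+1)\kappa\ge\frac12$. ∎

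### D.2 The Upper Bound

Split the coordinates into $m$ nonempty blocks of size at most $\lceil d/m\rceil$. Choose a $\frac12$-net of the unit sphere of each block, and let $U$ be the union of these nets. We may take $|U|\le m\,5^{\lceil d/m\rceil}$. Every vector $p$ has a block of norm at least $\|p\|/\sqrt m$, so some $u\in U$ satisfies
$$\langle u,p\rangle\ge\frac7{8\sqrt m}\|p\|\ge\frac7{4K}\|p\| .$$

The filter tests whether $\|\nabla f(0)\|\le1$ and $f(2Ku)-f(0)\le2K$ for all $u\in U$. If so, it returns $(f(w),\nabla f(w))$. Otherwise it returns $(0,0)$. The test does not depend on $w$, and every $1$-Lipschitz function passes it.

Suppose $f$ passes. Let $w\in\mathbb B$ and $p\in\partial f(w)$, and choose $u$ as above. Then
$$2K\ge f(2Ku)-f(0)\ge f(w)-f(0)+\langle p,2Ku-w\rangle\ge-1+\tfrac52\|p\| .$$
Hence $\|p\|\le(4K+2)/5\le K$. The output is convex and $K$-Lipschitz in either case, and the filter makes at most $|U|+2$ queries. ∎
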